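\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The $\sqrt{T}$ Barrier Stands: A Counterexample and a Corrected Logarithmic Regret Bound for Stochastic Contextual Linear Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gs} claim that their algorithm \texttt{LR-SCB} has instance-independent $\polylog(T)$ regret in linear contextual bandits with stochastic contexts. We show that this theorem is false, so it has no proof at its stated strength. Under its hypotheses, and even for contexts uniform on a cube, every algorithm has an instance on which its regret is at least $\sqrt{T}/24$ with probability at least $1/5$. We then give a short proof of a corrected statement. For log-concave contexts, the ordinary OFUL algorithm attains the claimed bound multiplied by $K/\|\theta^*\|$, where $K$ is the number of arms and $\theta^*$ is the unknown parameter. Neither $K$ nor $1/\|\theta^*\|$ can be replaced by a smaller power, and the corrected bound fails if log-concavity is simply dropped. The proof needs no epochs, shifts, norm adaptation or eigenvalue growth.
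\end{abstract}

\section{INTRODUCTION}

In a linear contextual bandit, a learner sees $K$ vectors in $\mathbb{R}^d$ in each of $T$ rounds. It selects one and receives a noisy version of its inner product with an unknown vector $\theta^*$. When the vectors are arbitrary, the optimal regret is $\sqrt{dT}$ up to logarithmic factors \citep{chu,lwz}.

\citet{gs} consider vectors that are random, bounded and centered, with a nondegenerate covariance. Their main theorem asserts that the regret then drops to $\polylog(T)$, uniformly over $\|\theta^*\|\le1$. Their algorithm repeatedly subtracts the predictions of its current estimate from the rewards and runs a norm-adaptive learner on the residual. A search for a simpler proof of this theorem leads to the following question:
\begin{center}
\textit{For which stochastic instances is polylogarithmic regret actually possible?}
\end{center}
It is not possible for all the instances that the theorem covers. We therefore do not prove the theorem. We disprove it, and prove a weaker statement that has an additional hypothesis, an additional factor and a different algorithm.

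\subsection{Our Contributions}

\subsubsection{Counterexamples}
Theorem~\ref{thm:lower} gives a $\sqrt T$ lower bound for every algorithm in three settings that satisfy all the hypotheses of \citet{gs}:
\begin{itemize}
\item[(a)] uniform contexts, two arms and a small $\|\theta^*\|$;
\item[(b)] uniform contexts, many arms and $\|\theta^*\|=1$;
\item[(c)] contexts with one binary coordinate, two arms and $\|\theta^*\|=1$.
\end{itemize}
Thus neither a change of algorithm nor a normalization of $\theta^*$ rescues the theorem. Section~\ref{sec:shift} locates an error in the original argument.

\subsubsection{A corrected guarantee}
For log-concave contexts, OFUL \citep{aps} satisfies the claimed bound up to a factor $K/\|\theta^*\|$ (Corollary~\ref{cor:lc}). Settings (a), (b) and (c) show, respectively, the need for the factor $1/\|\theta^*\|$, for the factor $K$, and for some regularity of the context law.

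\subsubsection{Technical novelty}
The upper bound rests on an inequality about a single round (Lemma~\ref{lem:round}). With i.i.d.\ arms, the expected regret of an optimistic choice is at most a constant of the instance times the expected \emph{square} of its confidence width. Squared widths have a polylogarithmic sum, so we never need to estimate $\theta^*$ in Euclidean norm.

\section{RELATED WORK}

\paragraph{Lower Bounds:}
It is already known that random contexts can force $\sqrt T$ regret. The closest work is \citet{han}, which predates \citet{gs}. For Gaussian contexts it proves a $\sqrt{dT}$ lower bound and identifies the instance-dependent scale $d^{3/2}/\|\theta^*\|$. Gaussian contexts are unbounded, so they lie formally outside the setting considered here. Setting (a) and Proposition~\ref{prop:minimax} are bounded analogues of that lower bound. \citet{hzz} derive regret lower bounds for stochastic contexts from estimation lower bounds. Our tools are the standard methods of Le Cam and Assouad; see \citet{ls}. We do not know of an earlier explicit refutation of the theorem of \citet{gs}.

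\paragraph{Logarithmic Regret:}
Logarithmic regret under a margin condition goes back to \citet{gz}. Results of this kind were proved for greedy algorithms by \citet{bbk} and \citet{ko}, and for optimistic algorithms by \citet{hb} and \citet{papini}. In particular, \citet{ko} cover uniform contexts, so polylogarithmic regret on a fixed instance of that kind is not new. The usual route is to show that the design matrix grows linearly in the relevant directions. Lemma~\ref{lem:round}, which we have not seen elsewhere, replaces this step. The idea of summing squared widths comes from the fixed-gap analyses of \citet{dhk} and \citet{aps}.

\section{PROBLEM SETUP}
\label{sec:setup}

In round $t$ the learner observes $\beta_{1,t},\dots,\beta_{K,t}\in\mathbb{R}^d$, where $K\ge2$. It selects one of them, $X_t$, and receives $y_t=\ip{X_t}{\theta^*}+\xi_t$, where $\|\theta^*\|\le1$. The noise $\xi_t$ is $1$-sub-Gaussian given the past, the current contexts and the current choice. We write $\E_{t-1}$ for expectation given the first $t-1$ rounds, and $\|x\|_A^2=x^\top Ax$.

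\paragraph{Stochastic Assumptions:}
Each context is drawn, independently of the other arms and of the past, from a law $\mathcal D$ on $[-1/\sqrt d,1/\sqrt d]^d$.\footnote{\citet{gs} use the half-width $c/\sqrt d$ for a universal constant $c$, with $c=1$ in their experiments. The refutation works for every $c$: in Section~\ref{sec:lower}, multiply the contexts by $c$ and divide $\eps$ by $c$. The variance condition then holds once $d\ge2c^2$.} For $\beta\sim\mathcal D$ and every unit vector $z$,
\begin{equation}
\label{eq:context}
\E\beta=0,\qquad \E\beta\beta^\top\succeq\rho_{\min}I,\qquad \operatorname{Var}\big(\ip{z}{\beta}^2\big)\le4\rho_{\min}.
\end{equation}
These are the assumptions of \citet{gs}, with one law for all arms and rounds. Taking traces gives $\rho_{\min}\le1/d$.

\paragraph{Examples:}
Let $\mathcal U$ be the uniform law on the cube, which is the running example of \citet{gs}. Let $\mathcal U'$ be the same product law with its first coordinate replaced by $\pm1/\sqrt d$, each sign having probability $1/2$. Both laws satisfy \eqref{eq:context} with $\rho_{\min}=1/(3d)$. The last condition holds because $\E\ip{z}{\beta}^4\le\E\ip{z}{\beta}^2\le1/d$.

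\paragraph{Performance Metric:}
The regret is
\[
R(T)=\sum_{t=1}^Tr_t,\qquad r_t=\max_{j\le K}\ip{\beta_{j,t}-X_t}{\theta^*}.
\]

\paragraph{The Claimed Guarantee:}
Put $T_0=d^2\rho_{\min}^{-2}\log^4(KT/\delta)\log(dT/\delta)$ and
\begin{gather*}
\mathsf\Lambda=\frac{\log(T/T_0)}{\log\log T},\qquad
\mathfrak T=\log^3\Big(\frac{KT_0\log T}{\delta}\Big)\log^2\Big(\frac{dT_0\log T}{\delta}\Big),\\
\mathsf B=(d/\rho_{\min})^{3/2}\,\mathsf\Lambda^5\,\mathfrak T\,\sqrt{\log T}.
\end{gather*}
All references to statements of \citet{gs} are to the arXiv version.

\begin{claim}[Theorem 5.1 of \citealp{gs}]
\label{claim}
There are universal constants $C_1,C_2,C_3$ such that, whenever $d\ge C_1\frac{\log T}{\log\log T}\log(K^2/\delta)$, the algorithm \texttt{LR-SCB} with first epoch length $C_1T_0$ satisfies $R(T)\le C_2\mathsf B$ with probability at least $1-C_3\delta$.
\end{claim}

\section{Regret Lower Bound for Every Algorithm}
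\label{sec:lower}

In this section the noise is i.i.d.\ $\mathcal N(0,1)$. Algorithms may be randomized, and may know the horizon, the context law and the list of candidate parameters.

\begin{theorem}
\label{thm:lower}
Let $d,K\ge2$ and $T\ge\max\{200,d\}$. Put
\[
\eps=\tfrac12\sqrt{d/T},\qquad \theta^\pm=se_1\pm\eps e_2,\qquad\text{where } 0\le s\le\sqrt{1-\eps^2}.
\]
Suppose that either $\mathcal D=\mathcal U$ and $s\le(K+1)\eps/6$, or $\mathcal D=\mathcal U'$. Then for every algorithm there is $\theta^*\in\{\theta^+,\theta^-\}$ such that
\[
\PP\big(R(T)\ge\sqrt T/24\big)\ge1/5.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{corollary}
\label{cor:false}
Claim~\ref{claim} is false for every choice of $C_1,C_2,C_3$. It remains false with any other algorithm in place of \texttt{LR-SCB}.
\end{corollary}

\begin{proof}
Fix $\delta\in(0,1)$ with $C_3\delta<1/5$. Let $d=\lceil\log^2T\rceil$ and let $T\to\infty$. Theorem~\ref{thm:lower} applies to each of the following choices.
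\[
\begin{array}{c|cccc}
&\mathcal D&K&s&\|\theta^*\|\\ \hline
\text{(a)}&\mathcal U&2&0&\eps\\
\text{(b)}&\mathcal U&\lceil6/\eps\rceil&\sqrt{1-\eps^2}&1\\
\text{(c)}&\mathcal U'&2&\sqrt{1-\eps^2}&1
\end{array}
\]
In each case $K\le T$. The lower bound on $d$ required by the claim is therefore $o(\log^2T)$, and it holds for large $T$. Since $\rho_{\min}=1/(3d)$, we have $T_0=O(\log^{13}T)$, so the first epoch fits within the horizon. Moreover, $(d/\rho_{\min})^{3/2}=O(\log^6T)$ and $\mathsf\Lambda^5\mathfrak T=O(\log^8T)$, so $\mathsf B=O(\log^{15}T)$. For large $T$ the claim thus gives $\PP(R(T)\ge\sqrt T/24)\le C_3\delta<1/5$ under both $\theta^+$ and $\theta^-$. This contradicts Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
Settings (a) and (b) also refute Corollary 5.5 of \citet{gs}, the special case of the claim for uniform contexts.
\end{remark}

Varying all $d$ coordinates gives the right dependence on the dimension, as we prove in Appendix~\ref{app:minimax}.

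\begin{proposition}
\label{prop:minimax}
Let $\mathcal D=\mathcal U$, $K=2$ and $T\ge d^2$. For every algorithm there is $\theta^*$ with $\|\theta^*\|\le1$ and $\E R(T)\ge\sqrt{dT}/100$.
\end{proposition}

\begin{remark}
Up to logarithmic factors, this matches the upper bounds for arbitrary context sequences \citep{chu,lwz}. So the assumptions \eqref{eq:context} improve the instance-independent rate by at most logarithmic factors.
\end{remark}

\subsection{Proof Sketch}
The mean rewards under $\theta^+$ and $\theta^-$ differ by at most $1/\sqrt T$, so $T$ observations cannot reliably separate the two parameters. In a constant fraction of rounds, the first coordinate leaves the two leading arms nearly tied. The second coordinate then decides between them, in opposite ways under $\theta^+$ and $\theta^-$. Whatever the learner does in such a round, it loses order $1/\sqrt T$ under one of the two parameters.

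\section{Regret Guarantee for OFUL}
\label{sec:upper}

We use the algorithm of \citet{aps} with a fixed radius. Define
\[
V_t=I+\sum_{n\le t}X_nX_n^\top,\qquad
\widehat\theta_t=V_t^{-1}\sum_{n\le t}y_nX_n,\qquad
\alpha=1+\sqrt{d\log(1+T/d)+2\log(1/\delta)}.
\]
In round $t$, OFUL selects an arm whose context $x$ maximizes
\[
\ip{x}{\widehat\theta_{t-1}}+\alpha\|x\|_{V_{t-1}^{-1}},
\]
breaking ties uniformly at random.

The guarantee involves two constants of the instance, neither of which the algorithm needs to know. For independent $\beta,\beta'\sim\mathcal D$, let $M$ and $\kappa\ge1$ satisfy
\begin{align}
\PP\big(0<\ip{\beta'-\beta}{\theta^*}\le h\ \big|\ \beta\big)&\le Mh&&\text{for all $h>0$, almost surely},\label{eq:margin}\\
\E\ip{z}{\beta}^4&\le\kappa\big(\E\ip{z}{\beta}^2\big)^2&&\text{for all }z\in\mathbb{R}^d.\label{eq:kappa}
\end{align}

\begin{theorem}
\label{thm:upper}
For $\delta\in(0,1/3)$, with probability at least $1-3\delta$, OFUL satisfies
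\[
R(T)\le80\,\kappa KM\alpha^4+2\log(1/\delta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $T\ge3$ we have $\alpha^4=O(d^2\log^2(T/\delta))$.

\begin{remark}
Only the margin condition \eqref{eq:margin} goes beyond Section~\ref{sec:setup}. Indeed, $\|\beta\|\le1$ and \eqref{eq:context} give \eqref{eq:kappa} with $\kappa=1/\rho_{\min}$. Condition \eqref{eq:margin} holds if $\ip{\beta}{\theta^*}$ has a density bounded by $M$. It also holds if the distinct values of $\ip{\beta}{\theta^*}$ are at least $1/M$ apart. No lower bound on $d$ is required.
\end{remark}

\subsection{Special Case: Uniform and Log-Concave Contexts}

\begin{corollary}
\label{cor:lc}
Suppose that $\mathcal D$ has a log-concave density, $\theta^*\ne0$ and $T\ge3$. With probability at least $1-3\delta$, OFUL satisfies
\[
R(T)\le C\,\frac{K}{\|\theta^*\|}\,\frac{d^2}{\sqrt{\rho_{\min}}}\,\log^2(T/\delta),
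\]
where $C$ is universal. If $T\ge T_0\log T$, the right side is at most $CK\mathsf B/(\sqrt d\,\|\theta^*\|)$.
\end{corollary}

For uniform contexts the bound is $O(Kd^{5/2}\log^2(T/\delta)/\|\theta^*\|)$. For log-concave contexts with $T\ge T_0\log T$ and $K/\|\theta^*\|=O(\sqrt d)$, OFUL attains the bound $O(\mathsf B)$ of Claim~\ref{claim} itself.

\begin{remark}
Consider any guarantee for uniform contexts of the form
\[
K^p\,\|\theta^*\|^{-q}\,\mathsf{poly}(d)\,\polylog(T,K,1/\delta).
\]
In settings (a) and (b), $K/\|\theta^*\|=O(\sqrt T)$, $d$ is polylogarithmic, and the regret is $\Omega(\sqrt T)$. Hence (a) forces $q\ge1$ and (b) forces $p\ge1$. Setting (c) shows that no such guarantee holds under \eqref{eq:context} alone, even with $\rho_{\min}=1/(3d)$.
\end{remark}

\subsection{Proof Sketch}
Suppose the selected arm has confidence width $w$. By optimism, a competitor can be better by at most $2w$. By \eqref{eq:margin}, an independent competitor falls in this window with probability at most $2Mw$. This suggests an expected regret of order $KMw^2$. The competitors are not independent of the selection, and we show that this dependence costs a factor $O(\kappa)$. The usual determinant argument then sums the squared widths.

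\section{Shifted OFUL}
\label{sec:shift}

The proof in \citet{gs} passes through a learner that sees only the contexts and the shifted rewards $y_t-\ip{X_t}{\Gamma}$. Let $R^{(\Gamma)}(T)$ be the regret of its actions measured with $\theta^*-\Gamma$ in place of $\theta^*$. Their Lemma 6.3 asserts that if $\|\theta^*-\Gamma\|$ is at most a small constant, then $R(T)\le R^{(\Gamma)}(T)$ except with probability $K^2e^{-\Omega(d)}$. This fails even for a perfect estimate.

\begin{proposition}
Let $\mathcal D=\mathcal U$, $K=2$ and $T\ge20$, and let the noise be i.i.d.\ $\mathcal N(0,1)$. For every such learner there is $\theta^*\in\{e_1,-e_1\}$ such that, with $\Gamma=\theta^*$,
\[
R^{(\Gamma)}(T)=0\qquad\text{and}\qquad\PP\big(R(T)\ge T/(6\sqrt d)\big)\ge1/3.
\]
\end{proposition}

\begin{proof}
The first assertion is immediate. The shifted rewards are pure noise, so the joint law of contexts and actions is the same for both signs of $\theta^*$. For any actions, the regrets under $e_1$ and $-e_1$ add up to $\sum_t|\ip{\beta_{1,t}-\beta_{2,t}}{e_1}|$. The terms are i.i.d.\ in $[0,2/\sqrt d]$ with mean $2/(3\sqrt d)$. By Hoeffding's inequality, the sum is at least $T/(3\sqrt d)$ with probability at least $1-e^{-T/18}\ge2/3$. On this event one of the two regrets is at least $T/(6\sqrt d)$, and a union bound finishes the proof.
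\end{proof}

The error can be traced to the proof of their Lemma D.8. From $|\ip{\theta^*}{\beta_1-\beta_2}|\le\|\beta_1-\beta_2\|$ it infers that
\[
\PP\big(|\ip{\theta^*}{\beta_1-\beta_2}|\le h\big)\le\PP\big(\|\beta_1-\beta_2\|\le h\big),
\]
whereas the premise gives the reverse inequality.

\section{Conclusion and Future work}

Under \eqref{eq:context}, the worst-case regret remains of order $\sqrt{dT}$ up to logarithmic factors. Polylogarithmic regret requires dependence on the instance. For log-concave contexts the worst-case dependence is $K/\|\theta^*\|$, and OFUL achieves it. We have not optimized the power of $d$. The Gaussian results of \citet{han} suggest that $d^{5/2}$ can be lowered to $d^{3/2}$ for uniform contexts, and we leave open whether this is possible while keeping the dependence on $K$ linear.

\appendix
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}

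\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\PP_\theta$ be the law of the transcript of contexts, actions and rewards under the parameter $\theta$. Suppose that $|\ip{x}{\theta-\theta'}|\le\Delta$ for all $x$ in the cube. Only the conditional laws of the rewards depend on the parameter, so the chain rule gives $\mathrm{KL}(\PP_\theta\|\PP_{\theta'})\le T\Delta^2/2$. By Pinsker's inequality,
\begin{equation}
\label{eq:tv}
\mathrm{TV}(\PP_\theta,\PP_{\theta'})\le\Delta\sqrt T/2.
\end{equation}

Write $r_t^\pm$ and $R^\pm$ for the regrets of one and the same transcript, measured with $\theta^\pm$.

\paragraph{One Round:}
Fix $t$, and let $(u_k,v_k)$ be the first two coordinates of $\sqrt d\,\beta_{k,t}$. The second coordinate of the selected arm cancels in $r_t^++r_t^-$. Whichever arm is selected, therefore,
\[
\sqrt d\,(r_t^++r_t^-)\ \ge\ G_t:=\max_k(su_k+\eps v_k)+\max_k(su_k-\eps v_k)-2s\max_ku_k .
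\]
The variables $G_t$ depend only on the contexts and are i.i.d. Since $|v_k|\le1$, we have $G_t\le2\eps$.

Let $i$ and $j$ be the arms with the largest and second largest $u_k$, with ties broken by arm number, and put $g=u_i-u_j$. Evaluating the first two maxima at $i$ gives $G_t\ge0$. Evaluating one at $i$ and the other at $j$, in the better order, gives
\[
G_t\ge\eps|v_i-v_j|-sg.
\]
Given all the $u_k$, the variables $v_i,v_j$ are independent and uniform on $[-1,1]$. Hence $|v_i-v_j|$ has conditional mean $2/3$.

Under $\mathcal U$, the gap $g$ is a spacing of $K$ uniform points in $[-1,1]$, so $\E g=2/(K+1)$. The assumption on $s$ gives $\E G_t\ge2\eps/3-\eps/3=\eps/3$.

Under $\mathcal U'$, we have $g=0$ unless exactly one $u_k$ equals $1$. So $\PP(g=0)=1-K2^{-K}\ge1/2$. Since $G_t\ge\eps|v_i-v_j|\ind\{g=0\}$, again $\E G_t\ge\eps/3$.

\paragraph{Total Regret:}
By Hoeffding's inequality, $\sum_tG_t\ge T\eps/6$ with probability at least $1-e^{-T/72}\ge9/10$. On this event,
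\[
R^++R^-\ge\frac{T\eps}{6\sqrt d}=\frac{\sqrt T}{12}.
\]
The events $A^\pm=\{R^\pm\ge\sqrt T/24\}$ therefore satisfy $\PP_{\theta^+}(A^+)+\PP_{\theta^+}(A^-)\ge9/10$. Applying \eqref{eq:tv} with $\Delta=2\eps/\sqrt d=1/\sqrt T$ gives
\[
\PP_{\theta^+}(A^+)+\PP_{\theta^-}(A^-)\ge\frac9{10}-\frac12=\frac25.
\]
One of the two terms is at least $1/5$. \qed

\section{Proof of Proposition~\ref{prop:minimax}}
\label{app:minimax}

Draw $\theta$ uniformly from $\{-\eta,\eta\}^d$, where $\eta=\frac18\sqrt{d/T}$. Then $\|\theta\|\le1$. Fix a round $t$ and put $D=\beta_{1,t}-\beta_{2,t}$, so that $\E DD^\top=\frac2{3d}I$. Let $\sigma=1$ if the first arm is selected and $\sigma=-1$ otherwise. With $S=\ip{D}{\theta}$ we have $2r_t=|S|-\sigma S$.

Given $\theta$, the variable $S$ is a sum of independent centered uniform variables. Hence $\E S^2=2\eta^2/3$ and $\E S^4\le3(\E S^2)^2$. By H\"older's inequality,
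\[
\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\frac{\sqrt2}{3}\,\eta.
\]

Let $m$ be the posterior mean of $\theta$ given the transcript before round $t$. By Bayes' rule, $\E|m_k|/\eta$ is the total variation distance between the laws of this transcript given $\theta_k=\eta$ and given $\theta_k=-\eta$. Apply \eqref{eq:tv} with $\Delta=2\eta/\sqrt d$ and average over the other coordinates. This bounds the distance by $1/8$. Since $|m_k|\le\eta$, we get $\E\|m\|^2\le d\eta^2/8$.

Given the earlier transcript, $(D,\sigma)$ is independent of $\theta$. Also, $D$ is independent of $m$. Thus
\[
\E[\sigma S]=\E[\sigma\ip{D}{m}]\le\Big(\frac2{3d}\,\E\|m\|^2\Big)^{1/2}\le\frac{\eta}{\sqrt{12}}.
\]
It follows that $\E r_t\ge\frac12\big(\frac{\sqrt2}3-\frac1{\sqrt{12}}\big)\eta\ge0.09\,\eta$. The regret averaged over $\theta$ is at least $0.09\,T\eta\ge\sqrt{dT}/100$, so the same bound holds for some $\theta$. \qed

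\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Write $\mu(x)=\ip{x}{\theta^*}$.

\begin{lemma}
\label{lem:round}
Let $\beta_1,\dots,\beta_K$ be i.i.d.\ with a law satisfying \eqref{eq:margin} and \eqref{eq:kappa}. Let $w(x)=\|x\|_A$ for a fixed matrix $A\succeq0$, and let $U$ be a fixed measurable function with $\mu\le U\le\mu+2w$. Let $X$ maximize $U$ among the $\beta_i$, with ties broken uniformly at random. Then
\[
\E\big[\max_j\mu(\beta_j)-\mu(X)\big]\le10\,\kappa KM\;\E\,w(X)^2.
\]
\end{lemma}

\begin{proof}
Give each arm an independent label $\zeta_i$, uniform on $[0,1]$. Rank the arms by $(U(\beta_i),\zeta_i)$ in lexicographic order, and take $X$ to be the context of the top arm. Let $Q_i$ be the conditional probability, given $(\beta_i,\zeta_i)$, that an independent new arm ranks below arm $i$. By the randomized probability integral transform, $Q_i$ is uniform on $[0,1]$. With $Q=Q_1$ and $W=w(\beta_1)^2$, symmetry gives
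\begin{equation}
\label{eq:width}
\E\,w(X)^2=K\,\E[WQ^{K-1}].
\end{equation}

If arm $i$ is selected, then $\mu(\beta_j)\le U(\beta_j)\le U(\beta_i)\le\mu(\beta_i)+2w(\beta_i)$ for every $j$. So $r=\max_j\mu(\beta_j)-\mu(X)$ satisfies
\[
r\le\sum_{i}\sum_{j\ne i}2w(\beta_i)\,
\ind\{0<\mu(\beta_j)-\mu(\beta_i)\le2w(\beta_i)\}\,
\ind\{i\text{ outranks every }k\notin\{i,j\}\}.
\]
Given $(\beta_i,\zeta_i)$, the two indicators depend on disjoint sets of arms and are independent. The first has conditional mean at most $2Mw(\beta_i)$, and the second has conditional mean $Q_i^{K-2}$. Hence
\begin{equation}
\label{eq:regret}
\E r\le4MK^2\,\E[WQ^{K-2}].
\end{equation}

It remains to supply the missing factor $Q$. We may assume $\E W>0$, since otherwise $\E r=0$. Diagonalizing $A$ gives $W=\sum_l\ip{z_l}{\beta_1}^2$ for fixed vectors $z_l$. The triangle inequality in $L^2$ and \eqref{eq:kappa} then give $(\E W^2)^{1/2}\le\sqrt\kappa\,\E W$. Put $a=1/\kappa\le1$. Since $Q\ge a-(a-Q)_+$ and $\E(a-Q)_+^2=a^3/3$, the Cauchy--Schwarz inequality yields
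\[
\E[WQ]\ge\Big(a-\sqrt{\kappa a^3/3}\Big)\E W=\frac{1-1/\sqrt3}{\kappa}\,\E W\ge\frac{2}{5\kappa}\,\E W.
\]
Both $Q$ and $Q^{K-2}$ are nondecreasing functions of $Q$, so their covariance is nonnegative under any probability measure (Chebyshev's association inequality). Under the measure with density $W/\E W$ this says
\[
\E[WQ^{K-1}]\ge\frac{\E[WQ]}{\E W}\,\E[WQ^{K-2}]\ge\frac2{5\kappa}\,\E[WQ^{K-2}].
\]
Combining this with \eqref{eq:width} and \eqref{eq:regret} proves the lemma.
\end{proof}

\paragraph{Regret in One Round:}
Put $L=\log(1/\delta)$ and $\ell=d\log(1+T/d)$. We use the confidence ellipsoid of \citet[Theorem 2]{aps}. For adaptively chosen $X_t$, conditionally $1$-sub-Gaussian noise and $\|\theta^*\|\le1$, it states that with probability at least $1-\delta$,
\[
\|\widehat\theta_t-\theta^*\|_{V_t}\le1+\sqrt{\log\det V_t+2L}\qquad\text{for all }t\ge0.
\]
For $t\le T$ we have $\operatorname{tr}V_t\le d+T$, and so $\log\det V_t\le\ell$. Hence, with probability at least $1-\delta$, all the events
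\[
\mathcal E_t=\{\|\widehat\theta_{t-1}-\theta^*\|_{V_{t-1}}\le\alpha\},\qquad t\le T,
\]
hold. Define
\[
Y_t=\tfrac12r_t\ind_{\mathcal E_t},\qquad Z_t=\|X_t\|^2_{V_{t-1}^{-1}}.
\]
Both lie in $[0,1]$. The event $\mathcal E_t$ is determined before round $t$. On it, by Cauchy--Schwarz, the index $U$ of OFUL satisfies $\mu\le U\le\mu+2w$ with $w(x)=\alpha\|x\|_{V_{t-1}^{-1}}$. Applying Lemma~\ref{lem:round} conditionally on the past gives
\begin{equation}
\label{eq:step}
\E_{t-1}Y_t\le5\kappa KM\alpha^2\,\E_{t-1}Z_t.
\end{equation}

\paragraph{Total Regret:}
We have $\det V_t=(1+Z_t)\det V_{t-1}$, and $z\le2\log(1+z)$ on $[0,1]$. This gives the usual elliptical potential bound $\sum_tZ_t\le2\ell$.

On $[0,1]$ we also have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Therefore
\[
\exp\sum_{n\le t}\big(Y_n-2\E_{n-1}Y_n\big)\qquad\text{and}\qquad
\exp\sum_{n\le t}\big(\tfrac12\E_{n-1}Z_n-Z_n\big)
\]
are supermartingales starting at $1$. By Markov's inequality, with probability at least $1-2\delta$,
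\[
\sum_tY_t\le2\sum_t\E_{t-1}Y_t+L
\qquad\text{and}\qquad
\sum_t\E_{t-1}Z_t\le2\sum_tZ_t+2L\le4\alpha^2.
\]
With probability at least $1-3\delta$, these two bounds and all the events $\mathcal E_t$ hold together. Then \eqref{eq:step} gives
\[
R(T)=2\sum_tY_t\le4\cdot5\kappa KM\alpha^2\cdot4\alpha^2+2L=80\,\kappa KM\alpha^4+2L,
\]
as required. \qed

\section{Proof of Corollary~\ref{cor:lc}}

We use three standard facts about log-concave densities \citep[Section 5]{lv}:
\begin{itemize}
\item one-dimensional marginals of a log-concave density are log-concave;
\item a log-concave density on $\mathbb{R}$ with variance $v$ is bounded by $1/\sqrt v$;
\item a real random variable $S$ with a log-concave density satisfies $\E S^4\le C_0(\E S^2)^2$, where $C_0$ is universal.
\end{itemize}
The variance of $\ip{\beta}{\theta^*}$ is at least $\rho_{\min}\|\theta^*\|^2$. We may therefore take $\kappa=C_0$ and $M=1/(\sqrt{\rho_{\min}}\,\|\theta^*\|)$. Since $M\ge1$, the term $2\log(1/\delta)$ in Theorem~\ref{thm:upper} is absorbed by the main term. This proves the first assertion.

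If $T\ge T_0\log T$, then $\mathsf\Lambda\ge1$. Since $T_0\ge1$,
\[
\mathsf\Lambda\log\Big(\frac{T_0\log T}{\delta}\Big)\ge\mathsf\Lambda\log\log T+\log(T_0/\delta)=\log(T/\delta).
\]
Hence $\mathsf B\ge(d/\rho_{\min})^{3/2}\log^5(T/\delta)$. Finally, $\rho_{\min}\le1/d$ gives $d^2/\sqrt{\rho_{\min}}\le(d/\rho_{\min})^{3/2}/\sqrt d$, which proves the second assertion. \qed

\end{document}
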